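# Sharp Chernoff Bounds for Weakly Submodular Data Selection: Categorical Rounding Beyond Expectation

Claude

*Autonomous unpublished manuscript*

## Abstract

Categorical priors relax multi-source data selection in a way that can be rounded without loss in expectation. We ask how far the utility of a single rounded subset can be from its expectation $\mu$. Known dimension-free bounds require submodularity or a self-bounding property, and the submodularity ratio $\gamma$ implies neither. We prove that every monotone $\gamma$-weakly submodular utility with marginal gains in $[0,1]$ nevertheless concentrates, at a new rate. As $\delta\to0$, the optimal bound on a relative deviation $\delta$, in either direction, is
$$\exp\!\big(-(\tfrac12+o(1))\,\delta^{1+1/\gamma}\mu\big).$$
For the upper tail we determine the optimal rate exactly, for every $\delta$ and $\gamma$. The worst-case variance has order $\mu^{2/(1+\gamma)}$, so the usual Chernoff bound fails for every $\gamma<1$. The same exponent determines how many utilities can be preserved simultaneously by *any* rounding scheme. As an application, we attain the best published single-task approximation ratio for exponentially many tasks at once.

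## 1 Introduction

Data selection looks for a few training samples that can stand in for a large dataset. When the data come from several sources, each with its own budget, Cai et al. [4] learn one categorical prior per source and then fill each budget with independent draws. The result is always feasible, and its expected utility equals the relaxed objective. They analyze their algorithm, `ReSGD`, under weak submodularity [7, 13].

A practitioner, however, trains on one subset. Existing theory says little about that subset, for three reasons.

❶ **The guarantee is an average.** Drawing repeatedly and keeping the best subset costs one retraining per draw. If a replay memory must serve many tasks, even repetition may fail, since each draw can be poor for a different task.

❷ **Known tail bounds need more than $\gamma$.** Chernoff bounds hold for submodular functions [5, 14]. They extend to functions with upper submodularity ratio $\beta$, with the exponent divided by $\beta$ [3]. But for fixed $\gamma<1$, the ratio $\beta$ can grow polynomially with the ground set [13]. The bounded-differences inequality deteriorates with the total budget.

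❸ **There is no benchmark for rounding.** It is unknown whether a more elaborate scheme could preserve several weakly submodular utilities better than independent draws do.

This leads to the following question.

> Does the submodularity ratio alone force the utility of a rounded subset to concentrate? If so, at what rate, and can any other rounding do better?

We show that concentration holds, with the exponent $\delta^2$ replaced by $\delta^{1+1/\gamma}$. The main tool is a deletion inequality. It bounds the utility lost when samples are removed independently with *unequal* probabilities, and it uses weak submodularity and the bound on marginal gains jointly. Our contributions are as follows.

- We find the exact dimension-free rate of the upper tail for all $\gamma$ and $\delta$. For the lower tail we find the optimal power of $\delta$ and the optimal leading constant (Theorems 1–3).
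- We show that the worst-case variance has order $\mu^{2/(1+\gamma)}$ (Theorem 3).
- We show that one draw preserves $\exp((\frac12-o(1))\delta^{1+1/\gamma}\mu)$ utilities within a factor $1-\delta$. No rounding scheme, efficient or not, improves the constant $\frac12$ (Theorem 4).
- We extend the approximation ratio of Fu et al. [9] from one utility to exponentially many, under multi-source budgets (Theorem 5).

## 2 Categorical Rounding: Background and Notation

The dataset $\mathcal D$ is a disjoint union of sources $\mathcal D_1,\dots,\mathcal D_h$ with budgets $K_1,\dots,K_h$. A subset is *feasible* if it has at most $K_i$ samples from each $\mathcal D_i$. We write $f(v\mid\mathcal A)\triangleq f(\mathcal A\cup\{v\})-f(\mathcal A)$.

**Definition 1.** For $\gamma\in(0,1]$, the class $\mathcal F_\gamma$ consists of the nonnegative set functions $f$ whose marginal gains lie in $[0,1]$ and which satisfy
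$$\sum_{v\in\mathcal B\setminus\mathcal A}f(v\mid\mathcal A)\ge\gamma\,\big(f(\mathcal B)-f(\mathcal A)\big)\qquad\text{for all }\mathcal A\subseteq\mathcal B.\tag{1}$$

The bound on marginal gains only fixes the unit. The utility $U$ of [4], divided by its largest marginal gain $M_U$, is of this form.

We view the total budget as $N\triangleq\sum_iK_i$ *slots*. Slot $j$ has a law $p_j$ on $\mathcal D\cup\{\emptyset\}$, and $P\triangleq p_1\otimes\dots\otimes p_N$. In [4], all $K_i$ slots of source $i$ use the prior $\boldsymbol\pi_i$. We allow arbitrary laws, which also covers the Bernoulli relaxation of [16].

For a vector $y$ of slot values and $I\subseteq[N]$, let $y_I$ be the set of samples appearing in the slots of $I$, and let $f(y)\triangleq f(y_{[N]})$. Categorical rounding draws $Y\sim P$ and returns $\mathcal S\triangleq Y_{[N]}$. The relaxed objective is $\mu\triangleq\mathbb E f(\mathcal S)$.

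**Definition 2.** The *optimal rates* $I^+_\gamma(\delta)$ and $I^-_\gamma(\delta)$ are the largest numbers such that
$$\Pr[f(\mathcal S)\ge(1+\delta)\mu]\le e^{-I_\gamma^+(\delta)\mu},\qquad \Pr[f(\mathcal S)\le(1-\delta)\mu]\le e^{-I_\gamma^-(\delta)\mu}$$
hold for all datasets, budgets, slot laws and $f\in\mathcal F_\gamma$.

The answers involve two functions on $[0,1)$, both equal to $r/2+O(r^2)$ near zero:
$$\psi_+(r)\triangleq\frac{-\log(1-r)-r}{r}=\sum_{l\ge1}\frac{r^l}{l+1},\qquad \psi_-(r)\triangleq\frac{r+(1-r)\log(1-r)}{r}=\sum_{l\ge1}\frac{r^l}{l(l+1)}.$$

## 3 Sharp Concentration via Non-Uniform Deletion

### 3.1 The Deletion Inequality

Chen et al. [6] showed, in essence, that deleting a uniformly random $r$-fraction of a set loses at most an $r^\gamma$-fraction of its utility. A rare event need not act uniformly on the slots, so sharp bounds require a non-uniform version. For $\alpha\in(0,1]$, let
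$$C_\alpha(r)\triangleq\max\{r-\alpha r^{1-\gamma},\,0\},$$
which vanishes for $r\le\alpha^{1/\gamma}$.

**Lemma 1** (Proof in Appendix B). *Let $g\in\mathcal F_\gamma$ have ground set $B$, and let $R\subseteq B$ contain each $j$ independently with probability $r_j$. For every $\alpha\in(0,1]$,*
$$g(B)-\mathbb E\,g(B\setminus R)\le\alpha\big(g(B)-g(\emptyset)\big)+\sum_{j\in B}C_\alpha(r_j).$$

Taking $r_j\equiv r$ and $\alpha=r^\gamma$ recovers the uniform bound.

### 3.2 Tail Bounds

**Theorem 1** (Proof in Appendix C). *For every $f\in\mathcal F_\gamma$ and $\delta>0$,*
$$\Pr[f(\mathcal S)\ge(1+\delta)\mu]\le\exp\!\Big(-\delta\mu\,\psi_+\big((\tfrac{\delta}{1+\delta})^{1/\gamma}\big)\Big)\le\exp\!\Big(-\frac{\delta^{1+1/\gamma}\mu}{2(1+\delta)^{1/\gamma}}\Big).$$

**Theorem 2** (Proof in Appendix D). *There is a constant $c_\gamma$, depending only on $\gamma$, such that for every $f\in\mathcal F_\gamma$ and $\delta\in(0,1)$:*

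*(a)* $\Pr[f(\mathcal S)\le(1-\delta)\mu]\le\exp\big(-\frac{\gamma}{1+\gamma}\,\delta^{1+1/\gamma}\mu\big)$;

*(b)* $\Pr[f(\mathcal S)\le(1-\delta)\mu]\le\exp\big(-(\frac12-c_\gamma\delta^{1/(2\gamma)})\,\delta^{1+1/\gamma}\mu\big)$.

At $\gamma=1$, Theorem 1 is the classical bound $(e^\delta/(1+\delta)^{1+\delta})^\mu$, and Theorem 2(a) is $e^{-\delta^2\mu/2}$.

**Remark 1.** Suppose `ReSGD`, or any other method, ends with priors of relaxed utility $\Psi$. Since $(1+1/\gamma)^{\gamma/(1+\gamma)}\le e^{1/e}<1.45$, Theorem 2(a) shows that with probability at least $1-\eta$, one draw has utility at least
$$\Psi-1.45\,\big(M_U\log(1/\eta)\big)^{\gamma/(1+\gamma)}\,\Psi^{1/(1+\gamma)}.$$
The bound does not involve $\beta$, the budgets or the number of sources.

### 3.3 Optimality

**Theorem 3** (Proof in Appendix E). *Fix $\gamma\in(0,1]$.*

*(a) For every $\delta>0$, $\;I_\gamma^+(\delta)=\delta\,\psi_+\big((\frac\delta{1+\delta})^{1/\gamma}\big)$.*

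*(b) For every $\delta\in(0,1)$, $\;I_\gamma^-(\delta)\le\delta\,\psi_-(\delta^{1/\gamma})$. Hence $I_\gamma^-(\delta)=(\frac12+o(1))\delta^{1+1/\gamma}$ as $\delta\to0$.*

*(c) If $\mu\ge1$, then $\operatorname{Var}f(\mathcal S)=O_\gamma(\mu^{2/(1+\gamma)})$. This order is attained by instances with $\mu\to\infty$.*

**Remark 2.** The extremal utilities depend only on how many relevant samples are drawn. They grow slowly at first, then steeply, and then saturate. If the typical count sits at the steep stretch, ordinary sampling noise is amplified. Inequality (1) limits how steep that stretch can be, and this limit produces the power $1+1/\gamma$.

## 4 Simultaneous Rounding for Many Tasks

In continual learning, one memory has to serve tasks with utilities $f_1,\dots,f_L$. Let $\mu_l\triangleq\mathbb Ef_l(\mathcal S)$. We call a feasible subset *$\delta$-faithful* if its utility exceeds $(1-\delta)\mu_l$ for every task $l$.

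**Theorem 4** (Proof in Appendix F). *Fix $\gamma\in(0,1]$ and $\delta\in(0,1)$.*

*(a) If $f_l\in\mathcal F_\gamma$ and $\mu_l\ge\mu$ for all $l$, then categorical rounding is $\delta$-faithful with probability at least $1-Le^{-I_\gamma^-(\delta)\mu}$. The same holds for the reservoir rounding of [4].*

*(b) For every $I>\delta\,\psi_-(\delta^{1/\gamma})$, there are instances with arbitrarily large $\mu$ and $L\le e^{I\mu}$ utilities in $\mathcal F_\gamma$, all of mean $\mu$, in which no $\delta$-faithful subset exists.*

For small $\delta$ and large $\mu$, the two parts meet at $\log L=(\frac12+o(1))\delta^{1+1/\gamma}\mu$. Below this threshold independent draws succeed, and above it every scheme can fail.

Suitable priors can also be computed. For $\gamma\in(0,1)$, let
$$\rho_\gamma\triangleq1-\Big(\frac{\gamma}{2-\gamma}\Big)^{\gamma^2/(2(1-\gamma))}.$$
Fu et al. [9] obtained this ratio for a single utility under a matroid constraint. It is the best published ratio in terms of $\gamma$ alone that we know of.

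**Theorem 5** (Proof in Appendix F). *Let $\gamma,\varepsilon,\eta\in(0,1)$ and $f_1,\dots,f_L\in\mathcal F_\gamma$. Suppose we are given targets*
$$V_l\ge(1+1/\gamma)\,\varepsilon^{-1-1/\gamma}\log(2L/\eta),$$
*and that some feasible $\mathcal S^*$ satisfies $f_l(\mathcal S^*)\ge V_l$ for all $l$. Then a randomized algorithm returns, with probability at least $1-\eta$, a feasible $\mathcal S$ with $f_l(\mathcal S)\ge(\rho_\gamma-2\varepsilon)V_l$ for all $l$. Its running time and number of utility evaluations are polynomial in $|\mathcal D|$, $N$, $L$, $1/\varepsilon$ and $\log(1/\eta)$.*

## 5 Conclusion

The submodularity ratio alone makes categorical rounding reliable, with fluctuations of order $\mu^{1/(1+\gamma)}$ in place of $\sqrt\mu$. We determined the upper tail rate exactly and the lower tail rate to first order. To that order, independent draws preserve as many utilities as any rounding scheme can.

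# Appendix

## A Related Work

**Concentration of Set Functions.** Chernoff bounds for monotone submodular functions appear in [5, 14], and lower tails under dependent rounding in [5, 8, 10]. A utility with upper submodularity ratio $\beta$ is $(\beta,0)$-self-bounding, so [3] bounds its lower tail by $e^{-\delta^2\mu/(2\beta)}$. By Theorem 3, no function of $\gamma$ can replace $\beta$ in that bound when $\gamma<1$.

The closest result without a self-bounding hypothesis is due to Alon et al. [1]. For a monotone 1-Lipschitz function of independent bits, they prove $\Pr[f(X^{(s)})\ge\mathbb Ef(X)+t]\le e^{-st}$, where $s\in(0,1]$ and $X^{(s)}$ has all probabilities scaled by $e^{-s}$. Their inequality compares two different distributions. Theorem 2(a) rests on the same kind of trade between thinning and deviation, combined with the uniform deletion bound of [6]. The sharp constants in Theorems 1 and 2(b) need Lemma 1.

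Our slot-by-slot couplings follow Marton's method [11]. The costs $r\psi_\pm(r)$ are known from weak transport inequalities [12].

**Weakly Submodular Maximization.** The ratio $\gamma$ is due to Das and Kempe [7], and $\beta$ to Thiery and Ward [13]. Our extremal utilities modify the example with which [13] separates the two ratios. The relaxation of [4] is an instance of the multinoulli extension [15]. The fractional step of Theorem 5 combines the multi-objective continuous greedy method of [5] with the differential inequality of [9]. The new ingredient there is the rounding guarantee.

## B Proof of Lemma 1 and a Comparison Lemma

**Proof of Lemma 1.** Put $\theta\triangleq\alpha^{1/\gamma}$. For $t\in[\theta,1]$, let $R_t$ contain each $j$ independently with probability $\max\{r_j,t\}$, and let
$$\Gamma(t)\triangleq g(B)-\mathbb E\,g(B\setminus R_t).$$
The function $\Gamma$ is continuous and piecewise polynomial, with $\Gamma(1)=g(B)-g(\emptyset)$. By monotonicity of $g$, it suffices to bound $\Gamma(\theta)$.

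Fix $t$ different from every $r_j$, and let $R_t^+\triangleq\{j\in R_t:r_j>t\}$. Differentiating the multilinear expression for $\Gamma$ and applying (1) gives
$$t\,\Gamma'(t)=\mathbb E\sum_{j\in R_t\setminus R_t^+}g(j\mid B\setminus R_t)\ge\gamma\,\mathbb E\big[g(B\setminus R_t^+)-g(B\setminus R_t)\big].$$
Marginal gains are at most one, so $g(B\setminus R_t^+)\ge g(B)-|R_t^+|$. Hence $t\Gamma'(t)\ge\gamma\big(\Gamma(t)-\sum_{j:r_j>t}r_j\big)$, that is,
$$\big(t^{-\gamma}\Gamma(t)\big)'\ge-\gamma t^{-\gamma-1}\sum_{j:r_j>t}r_j.$$
Integrating over $[\theta,1]$ yields
$$\Gamma(1)-\Gamma(\theta)/\alpha\ge-\sum_{j:r_j>\theta}r_j\big(1/\alpha-r_j^{-\gamma}\big).$$
Multiplying by $\alpha$ proves the lemma. ∎

We apply Lemma 1 to sets of slots. For a fixed vector $y$ and disjoint $J,B\subseteq[N]$, the function $I\mapsto f(y_{J\cup I})$ on subsets of $B$ belongs to $\mathcal F_\gamma$. Indeed, every newly added sample occupies at least one newly added slot, and repeated samples only add nonnegative terms to the left side of (1).

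Let $Y^{(r)}$ be obtained from $Y\sim P$ by erasing each slot independently with probability $r$.

**Lemma 2.** *Let $f$ be monotone, and let the slot values $Z_1,\dots,Z_N$ be adapted to a filtration $(\mathcal G_j)$.*

*(a) If $\Pr[Z_j=v\mid\mathcal G_{j-1}]\le p_j(v)$ for all $j$ and $v\in\mathcal D$, then $\mathbb Ef(Z)\le\mu$.*

*(b) If $\Pr[Z_j=v\mid\mathcal G_{j-1}]\ge(1-r)p_j(v)$ for all $j$ and $v\in\mathcal D$, then $\mathbb Ef(Z)\ge\mathbb Ef(Y^{(r)})$. For $f\in\mathcal F_\gamma$, this is at least $(1-r^\gamma)\mu$.*

**Proof.** Replace $Z_N,Z_{N-1},\dots,Z_1$ in turn by independent draws from the comparison law. When replacing $Z_j$, condition on $\mathcal G_{j-1}$ and on the draws already substituted. The other slots then form a fixed set $\mathcal A$, and the conditional mean of $f$ is
$$f(\mathcal A)+\sum_{v\in\mathcal D}\Pr[Z_j=v\mid\mathcal G_{j-1}]\,f(v\mid\mathcal A).$$
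This is nondecreasing in each probability, which gives both comparisons. The last claim is the uniform case of Lemma 1, applied conditionally on $Y$. ∎

For a law $\nu\ll P$ and $X\sim\nu$, we write
$$w_j(x)\triangleq\frac{\nu(X_j=x\mid X_1,\dots,X_{j-1})}{p_j(x)}$$
for $x$ in the support of $p_j$. The chain rule for relative entropy reads
$$H\triangleq\mathrm{KL}(\nu\,\|\,P)=\sum_j\mathbb E\sum_xp_j(x)\big(w_j(x)\log w_j(x)-w_j(x)+1\big),\tag{2}$$
and every summand is nonnegative.

## C Proof of Theorem 1

We may assume that $\mathcal E\triangleq\{f\ge(1+\delta)\mu\}$ has positive probability. Let $\nu\triangleq P(\cdot\mid\mathcal E)$, so that $H=-\log P(\mathcal E)$.

Draw $X\sim\nu$. Given $X$, erase each slot $j$ independently with probability $r_j\triangleq\max\{1-1/w_j(X_j),0\}$, and call the result $Z$. Given the earlier values and erasure coins, $Z_j$ equals a sample $v$ with probability $p_j(v)\min\{w_j(v),1\}$. Thus $\mathbb Ef(Z)\le\mu$ by Lemma 2(a).

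Applying Lemma 1 conditionally on $X$ gives, for every $\alpha\in(0,1]$,
$$(1-\alpha)(1+\delta)\mu-\mu\le(1-\alpha)\mathbb Ef(X)-\mathbb Ef(Z)\le\sum_j\mathbb E\,C_\alpha(r_j).\tag{3}$$
For $w>1$ and $r=1-1/w$, we have $w\,r\psi_+(r)=w\log w-w+1$. Hence (2) gives
$$\sum_j\mathbb E\,[r_j\psi_+(r_j)]\le H.\tag{4}$$

It remains to compare the two costs. Let $\epsilon\triangleq(\delta/(1+\delta))^{1/\gamma}$. As a function of $y=r^{-\gamma}\in(1,\infty)$,
$$\psi_+(r)=\sum_{l\ge1}\frac{y^{-l/\gamma}}{l+1}$$
is positive, strictly decreasing and convex. Its tangent at $y=\epsilon^{-\gamma}$ therefore has the form $\lambda(1-\alpha y)$ with $\lambda>0$ and $0<\alpha<\epsilon^\gamma$. For this $\alpha$,
$$\lambda C_\alpha(r)\le r\psi_+(r)\quad\text{on }[0,1),\qquad \lambda(1-\alpha\epsilon^{-\gamma})=\psi_+(\epsilon).$$
Combining these facts with (3) and (4),
$$H\ge\lambda\mu\big(\delta-\alpha(1+\delta)\big)=\delta\mu\,\lambda(1-\alpha\epsilon^{-\gamma})=\delta\mu\,\psi_+(\epsilon).$$
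The second bound in the theorem follows from $\psi_+(\epsilon)\ge\epsilon/2$. ∎

## D Proof of Theorem 2

For $\lambda>0$, let $\nu\propto e^{-\lambda f}P$ and $X\sim\nu$. Define
$$\Lambda(\lambda)\triangleq\log\mathbb E_P\,e^{\lambda(\mu-f)},\qquad\Delta\triangleq\mu-\mathbb Ef(X).$$
Then $\Lambda'(\lambda)=\Delta$ and $\Lambda(\lambda)=\lambda\Delta-H$. By Markov's inequality,
$$\Pr[f(\mathcal S)\le(1-\delta)\mu]\le\exp\big(\Lambda(\lambda)-\lambda\delta\mu\big).\tag{5}$$

Changing one slot changes $f$ by at most one, because both values exceed the value with that slot erased by an amount in $[0,1]$. Since $\sum_xp_j(x)w_j(x)=1$, it follows that
$$w_j(x)\le e^\lambda w_j(z)\qquad\text{and}\qquad e^{-\lambda}\le w_j(x)\le e^\lambda\tag{6}$$
for all $x,z$. For the same reason, (6) holds when slot $j$ is conditioned on any set of other slots.

### D.1 Part (a)

By (6) and Lemma 2(b), $\Delta\le(1-e^{-\lambda})^\gamma\mu\le\lambda^\gamma\mu$. Integrating gives $\Lambda(\lambda)\le\mu\lambda^{1+\gamma}/(1+\gamma)$. Now take $\lambda=\delta^{1/\gamma}$ in (5). ∎

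### D.2 Part (b)

Here we must pass from a typical subset down to an atypical one, and the natural deletions are dependent given the typical subset. We make them conditionally independent by hiding them among a small set of freshly resampled slots.

Let $s\triangleq\sqrt\lambda$, and assume that $\lambda$ is sufficiently small in terms of $\gamma$. Independently of $X$ and of each other, draw:

- a vector $X'\sim P$;
- independent uniform variables $\xi_j\in[0,1]$;
- a pair $T'\subseteq T\subseteq[N]$, where each slot independently enters $T$ with probability $s$ and is then kept in $T'$ with probability $e^{-\lambda}$.

Define
$$u_j\triangleq\max\Big\{1-\frac{w_j(X_j')}{w_j(X_j)},\,0\Big\},\qquad M\triangleq\{j:\xi_j<u_j\},\qquad B\triangleq T\cup M.$$
By (6), $u_j\le\lambda$. Set $Y_j\triangleq X_j'$ for $j\in B$ and $Y_j\triangleq X_j$ otherwise. Let $\mathcal G_j$ be generated by all variables of the first $j$ slots. Given $\mathcal G_{j-1}$, the value $X_j$ has law $w_jp_j$.

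**Step 1: $Y$ is typical.** Given $\mathcal G_{j-1}$,
$$\begin{aligned}\Pr[X_j=x,\ X_j'=z,\ j\notin M]&=p_j(x)p_j(z)\min\{w_j(x),w_j(z)\},\\ \Pr[X_j=z,\ X_j'=x,\ j\in M]&=p_j(x)p_j(z)\max\{w_j(z)-w_j(x),0\}.\end{aligned}$$
These add up to $p_j(x)p_j(z)w_j(z)$, whose sum over $z$ is $p_j(x)$. So $Y_j$ has conditional law $p_j$ when $j\notin T$, and it clearly does when $j\in T$. Hence $Y\sim P$.

The first line and (6) also give $\Pr[j\notin B,\,Y_j=x\mid\mathcal G_{j-1}]\ge(1-s-\lambda)p_j(x)$. By Lemma 2(b),
$$\mathbb E\big[f(Y)-f(Y_{B^c})\big]\le(s+\lambda)^\gamma\mu.\tag{7}$$

**Step 2: Entropy controls the $u_j$.** By (6),
$$\mathbb E[u_j^2\mid\mathcal G_{j-1}]=\sum_{x,z}p_j(x)p_j(z)\frac{\max\{w_j(x)-w_j(z),0\}^2}{w_j(x)}\le e^\lambda\sum_xp_j(x)\big(w_j(x)-1\big)^2.$$
For $0<w\le e^\lambda$ we have $(w-1)^2\le2e^\lambda(w\log w-w+1)$. Thus (2) gives
$$\sum_j\mathbb E\,u_j^2\le2e^{2\lambda}H.\tag{8}$$

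**Step 3: Deleting $B\setminus T'$ loses at least $\Delta$.** Condition on $T$ and on the values of $X$ outside $T$, and reveal the slots of $T$ in order. By (6), each has conditional law at least $e^{-\lambda}p_j$. Lemma 2(b), applied to $f(X_{T^c}\cup\cdot\,)$, gives
$$\mathbb Ef(X)\ge\mathbb Ef(X_{T^c}\cup X'_{T'}).$$
The set on the right contains $Y_{B^c\cup T'}$. Therefore
$$\Delta\le\mathbb E\big[f(Y)-f(Y_{B^c\cup T'})\big].\tag{9}$$

**Step 4: These deletions are independent.** Given $(X,X')$, the memberships of different slots in $M$, $T$ and $T'$ are independent. Slot $j$ lies in $B$ with probability $b_j\triangleq s+(1-s)u_j\le s+\lambda$. Now condition also on $B$, which fixes $Y$. Then $B\setminus T'$ contains each $j\in B$ independently with probability
$$r_j\triangleq1-\frac{se^{-\lambda}}{b_j}\le\lambda+\frac{u_j}{s}.$$
Note that $r_j$ depends only on $(X,X')$. Apply Lemma 1 to $I\mapsto f(Y_{B^c\cup I})$ with $\alpha=\theta^\gamma$, for a constant $\theta\in(0,1]$. Together with (7) and (9), this gives
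$$\Delta\le\theta^\gamma(s+\lambda)^\gamma\mu+(s+\lambda)\sum_j\mathbb E\,C_\alpha(r_j).\tag{10}$$

**Step 5: Choice of parameters.** Let
$$\kappa\triangleq\max_{y\ge1}\,(y^{-1}-y^{-1-\gamma})=\gamma(1+\gamma)^{-1-1/\gamma}.$$
Substituting $y=r/\theta$ shows that $C_\alpha(r)\le\kappa r^2/\theta$. Take $\theta\triangleq2\kappa s(1+cs)$ with $c\triangleq2+1/\kappa$.

Only slots with $r_j>\theta$ contribute to the sum in (10). For these slots,
$$u_j/s\ge r_j-\lambda\ge r_j\big(1-s/(2\kappa)\big).$$
By (8), the last term of (10) is therefore at most
$$\frac{(1+s)\,e^{2s^2}}{(1+cs)\,(1-s/(2\kappa))^2}\cdot\frac H\lambda\le\frac H\lambda.$$
The final inequality holds for small $s$, because the first factor is $1-s+O_\gamma(s^2)$. Consequently
$$\Lambda(\lambda)=\lambda\Delta-H\le\lambda\,(2\kappa\lambda)^\gamma\big(1+O_\gamma(\sqrt\lambda)\big)\mu.$$

Finally, take $\lambda=\frac{1+\gamma}{2\gamma}\delta^{1/\gamma}$, for which $(2\kappa\lambda)^\gamma=\delta/(1+\gamma)$. The exponent in (5) is then at most
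$$-\big(\tfrac12-O_\gamma(\delta^{1/(2\gamma)})\big)\delta^{1+1/\gamma}\mu.$$
This proves (b) for $\delta$ below a threshold depending on $\gamma$. Enlarging $c_\gamma$ makes (b) trivial above that threshold. ∎

## E Proof of Theorem 3

**The utilities.** Fix integers $1\le m<k$. Define $G_l\triangleq l$ for $0\le l\le m$, and $G_l\triangleq G_{l-1}/(1-\gamma/l)$ for $m<l\le k$. Then $G_l/l$ is nonincreasing, and
$$\gamma\,G_l/l\le G_l-G_{l-1}\le1\qquad(1\le l\le k).$$
Let $\phi(n)\triangleq G_k-G_{\max\{k-n,0\}}$, whose increments lie in $[0,1]$. For $n<k$ and $n'>n$, put $l=k-n$ and $l'=\max\{k-n',0\}$. Then
$$\phi(n')-\phi(n)=G_l-G_{l'}\le(l-l')\frac{G_l}{l}\le\frac{n'-n}{\gamma}\big(\phi(n+1)-\phi(n)\big).$$
For $n\ge k$ the function $\phi$ is constant. Hence $f_{\mathcal O}(\mathcal A)\triangleq\phi(|\mathcal A\cap\mathcal O|)$ belongs to $\mathcal F_\gamma$ for every set $\mathcal O$. Moreover,
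$$\phi(k)=m\,(k/m)^\gamma\,e^{O(1/m)},\qquad\phi(k-m)=\phi(k)-m.\tag{11}$$

**The priors.** Let $q\le k$ be an integer of order $k$. Take $h=qk$ sources, each with $k$ samples, budget one and the uniform prior. Let $\mathcal O$ be a *transversal*, meaning a set with exactly one sample from each source.

Then $W\triangleq|\mathcal S\cap\mathcal O|$ has law $\mathrm{Bin}(qk,1/k)$. Since $\phi$ is 1-Lipschitz, $|\mu-\phi(q)|\le\sqrt k$. For $1\le n\le k$, the binomial formula gives $\Pr[W=n]=e^{-q+O(1)}q^n/n!$. By Stirling's formula,
$$-\log\Pr[W=n]=n\log(n/q)-n+q+O(\log k).\tag{12}$$

**Part (a).** Fix $\epsilon<1$ with $\epsilon^\gamma>\delta/(1+\delta)$. Take $m=\lceil\epsilon k\rceil$ and $q=k-m$, and let $k\to\infty$. By (11), $\mu\sim k(\epsilon^{1-\gamma}-\epsilon)$ and $\phi(k)/\mu\to1/(1-\epsilon^\gamma)>1+\delta$. So the upper tail event eventually contains $\{W=k\}$. By (12),
$$I_\gamma^+(\delta)\le\frac{\epsilon\,\psi_+(\epsilon)}{\epsilon^{1-\gamma}-\epsilon}=\frac{\epsilon^\gamma}{1-\epsilon^\gamma}\,\psi_+(\epsilon).$$
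Letting $\epsilon^\gamma\downarrow\delta/(1+\delta)$ matches Theorem 1.

**Part (b).** Fix $\epsilon<1$ with $\epsilon^\gamma>\delta$, and take $m=\lceil\epsilon k\rceil$ and $q=k$. Now $\mu\sim k\epsilon^{1-\gamma}$ and $\phi(k-m)/\mu\to1-\epsilon^\gamma<1-\delta$. By (12),
$$-\frac1\mu\log\Pr[W=k-m]\longrightarrow\epsilon^\gamma\,\psi_-(\epsilon).\tag{13}$$
Letting $\epsilon^\gamma\downarrow\delta$ proves the upper bound on $I_\gamma^-$. The asymptotic formula then follows from Theorem 2(b).

**Part (c).** Write
$$\operatorname{Var}f(\mathcal S)=\mu^2\int_0^\infty2\delta\,\Pr\big[|f(\mathcal S)-\mu|\ge\delta\mu\big]\,d\delta.$$
By Theorems 1 and 2(a), there is $c=c(\gamma)>0$ such that the probability is at most $2\exp(-c\mu\delta^{1+1/\gamma})$ for $\delta<1$ and at most $\exp(-c\mu\delta)$ for $\delta>1$. The two ranges contribute $O_\gamma(\mu^{2/(1+\gamma)})$ and $O_\gamma(1)$, respectively.

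For tightness, take $m=\lceil\sqrt k\rceil$ and $q=k$, so that $\mu\sim k^{(1+\gamma)/2}$. By the central limit theorem, both $\{W\ge k\}$ and $\{W\le k-m\}$ have probability bounded away from zero. The utilities on these two events differ by at least $m$. Hence the variance is $\Omega(k)=\Omega(\mu^{2/(1+\gamma)})$. ∎

## F Proofs of Theorems 4 and 5

### F.1 Proof of Theorem 4

(a) For categorical rounding, this is a union bound. Reservoir rounding draws $\min\{K_i,\|\boldsymbol\pi_i\|_0\}$ samples without replacement from each source and then pads the result. As in [2], realize these draws as the first distinct samples of an i.i.d. sequence from $\boldsymbol\pi_i$. They include every sample among the first $K_i$ terms. So the output contains a categorically rounded subset, and monotonicity finishes the proof.

(b) Use the instance from part (b) of Appendix E, with $\epsilon$ chosen so that $\epsilon^\gamma>\delta$ and $\epsilon^\gamma\psi_-(\epsilon)<I$. Put
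$$\omega\triangleq\Pr[W=k-m],\qquad L\triangleq\lceil(h\log k+1)/\omega\rceil.$$
Draw independent uniform transversals $\mathcal O_1,\dots,\mathcal O_L$. All the utilities $f_{\mathcal O_l}$ have the same mean $\mu$.

For a fixed transversal $\mathcal A$, each $|\mathcal A\cap\mathcal O_l|$ has the law of $W$. There are $k^h$ transversals, and $k^h(1-\omega)^L<1$. So for some choice of the $\mathcal O_l$, every transversal $\mathcal A$ has a task $l$ with $f_{\mathcal O_l}(\mathcal A)=\phi(k-m)$. This value is below $(1-\delta)\mu$ for large $k$.

Every feasible subset lies inside a transversal, so none is $\delta$-faithful. Finally, $h=k^2$ gives $\log L=\log(1/\omega)+O(\log k)$, which is at most $I\mu$ for large $k$ by (13). ∎

### F.2 Proof of Theorem 5

Let $\mathcal P$ be the polytope of vectors $\mathbf p=(p_j(v))$ in which each slot has a sub-probability law on its own source. Let $\Psi_l(\mathbf p)\triangleq\mathbb Ef_l(Y)$, and write $Y_{-j}\triangleq Y_{[N]\setminus\{j\}}$. The function $\Psi_l$ is affine in each slot, with
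$$\partial_{j,v}\Psi_l=\mathbb Ef_l(v\mid Y_{-j})\in[0,1],$$
and its second derivatives lie in $[-1,1]$.

**A common ascent direction.** Put $b\triangleq1/\gamma-1$. Applying (1) to two samples gives
$$f_l(v\mid\mathcal A\cup\{z\})\le(1+b)f_l(v\mid\mathcal A)+b\,f_l(z\mid\mathcal A).$$
If $\mathbf p\in t\mathcal P$ for some $t\in[0,1]$, then slot $j$ is occupied with probability at most $t$. Hence
$$\mathbb Ef_l(v\mid Y_{[N]})\le(1+bt)\,\partial_{j,v}\Psi_l+b\sum_zp_j(z)\,\partial_{j,z}\Psi_l.$$
Let $\mathbf o\in\mathcal P$ place the samples of $\mathcal S^*$ in distinct slots. Summing over these samples and using (1) and monotonicity,
$$\gamma(V_l-\Psi_l)\le\big\langle\nabla\Psi_l,\,(1+bt)\mathbf o+b\,\mathbf p\big\rangle.$$
So the single vector $\mathbf d\triangleq((1+bt)\mathbf o+b\mathbf p)/(1+2bt)\in\mathcal P$ satisfies
$$\langle\nabla\Psi_l,\mathbf d\rangle\ge a(t)\,(V_l-\Psi_l)\quad\text{for all }l,\qquad a(t)\triangleq\frac{\gamma}{1+2bt}.\tag{14}$$

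**The algorithm.** Let $\tau\triangleq1/\lceil N^2/\varepsilon\rceil$ and $\zeta\triangleq\varepsilon/8$, and start from $\mathbf p=\mathbf 0$. For $t=0,\tau,\dots,1-\tau$:

1. Estimate each $\Psi_l$ within $\zeta$, and each partial derivative within $\zeta/N$.
2. By linear programming, find $\mathbf d\in\mathcal P$ satisfying the estimated version of (14) up to an additive $2\zeta$.
3. Update $\mathbf p\leftarrow\mathbf p+\tau\mathbf d$.

Then apply categorical rounding to $\mathbf p$.

On feasible subsets, each $f_l$ ranges over an interval of length at most $N$. By Hoeffding's inequality, polynomially many samples make all estimates accurate with probability at least $1-\eta/2$. In that case every linear program is feasible, and its solution satisfies (14) up to $4\zeta$. By Taylor's theorem,
$$V_l-\Psi_l(\mathbf p+\tau\mathbf d)\le(1-\tau a(t))\big(V_l-\Psi_l(\mathbf p)\big)+4\zeta\tau+N^2\tau^2/2.$$
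Since $a$ is decreasing, $\sum_t\tau a(t)\ge\int_0^1a(t)\,dt=-\log(1-\rho_\gamma)$. The additive errors total at most $\varepsilon\le\varepsilon V_l$. So the final priors satisfy $\Psi_l\ge(\rho_\gamma-\varepsilon)V_l$ for all $l$.

**Rounding.** We may assume $2\varepsilon<\rho_\gamma$. Put $\delta\triangleq\varepsilon/(\rho_\gamma-\varepsilon)\in[\varepsilon,1)$. Then $(1-\delta)\Psi_l\ge(\rho_\gamma-2\varepsilon)V_l$ and $\delta\Psi_l\ge\varepsilon V_l$. By Theorem 2(a), task $l$ falls short with probability at most
$$\exp\!\Big(-\frac{\gamma}{1+\gamma}\,\varepsilon^{1+1/\gamma}V_l\Big)\le\frac{\eta}{2L}.$$
A union bound completes the proof. ∎

## G Limitations

We determine $I_\gamma^-(\delta)$ only to first order as $\delta\to0$. At fixed $\delta$ it lies between $\frac\gamma{1+\gamma}\delta^{1+1/\gamma}$ and $\delta\,\psi_-(\delta^{1/\gamma})$. We conjecture that the upper value is exact, but have not proved it.

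The bounds are informative when the relaxed utility is large compared with the largest marginal gain. They are optimal over all of $\mathcal F_\gamma$, but a particular utility with small $\beta$ may concentrate faster.
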